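# IRRELEVANT PARAMETERS IN SHARED TABLES: FROM LINEAR TIME TO EXACT COUNTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tables of a Bayesian network that cannot affect a query are found in linear time by $d$-separation. It is shown that when nodes share tables and the evidence values are given, the same question for a **single parameter** is complete for the exact-counting class $\mathrm{C_=P}$. This holds for binary variables, two parents per node and three tables, although the input contains no probabilities. For whole tables and for variables, a dichotomy is obtained over every fixed finite domain. Suppose tables are shared up to a group of renamings of the values. With given evidence values, $d$-separation is exact if the group is intransitive, and both problems are $\mathrm{C_=P}$-complete if it is transitive.

## 1. INTRODUCTION

A Bayesian network specifies a distribution by a dag $D=(V,E)$ and a conditional probability table at each node:

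$$P(x)=\prod_{v\in V}P(x_v\mid x_{pa(v)}). \qquad (1)$$

Suppose that the variables $X_L$ are observed at values $e$, and that the distribution $P(X_J\mid e)$ is wanted. Geiger, Verma and Pearl [1989] asked what can be discarded before any probability is known: 1) which other variables need not be observed, and 2) which tables need not be elicited. They solved both problems in linear time by $d$-separation, and showed that the dag alone justifies discarding nothing more.

A modeler often knows more than the dag while still knowing no numbers. In temporal, relational and pedigree models, many nodes use the same table. A table may also be reused with the values of a parent renamed, as when that parent enters negated. Furthermore, elicitation and sensitivity analysis deal with one row of a table at a time; for binary variables a row is a single number. We determine how far the linear-time solution extends in these directions.

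Our principal result is a lower bound. Single rows can be handled in linear time, and so can shared tables. Deciding whether a single row of a shared table is irrelevant, however, is $\mathrm{C_=P}$-complete (Theorem 8). Hence, unless the polynomial hierarchy collapses, relevance cannot be characterized by the existence of a trail, or of any subgraph, with a property checkable in polynomial time. Under the Exponential Time Hypothesis, no algorithm runs in time $2^{o(|E|)}$. The difficulty in the proof is that the tables are unknown, so the reduction cannot assign a logical function to any node.

Our second result locates the corresponding boundary for the two original problems. The table below concerns a fixed finite domain, a fixed group $\Gamma$ of permitted renamings, and given evidence values.

| Irrelevance of | a variable | a table | a row |
|---|---|---|---|
| no sharing | linear time | linear time | linear time |
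| sharing, $\Gamma$ intransitive (e.g., no renaming) | linear time | linear time | $\mathrm{C_=P}$-complete |
| sharing, $\Gamma$ transitive | $\mathrm{C_=P}$-complete | $\mathrm{C_=P}$-complete | $\mathrm{C_=P}$-complete |

For binary variables, one negated link suffices for the last line. If a table may also be declared symmetric in its two parents, the problem for variables is hard with no evidence at all (Theorem 10).

## 2. SOUNDNESS AND COMPLETENESS WITH SHARED TABLES

This section defines the problems and settles the tractable cases. Fix $q\ge2$, the domain $Q=\{0,\dots,q-1\}$, and a group $\Gamma$ of permutations of $Q$.

**Definition:** A *$\Gamma$-scheme* is a dag in which every node $v$ has an ordered list of parents and a table name $\tau(v)$, and every link has a label in $\Gamma$. Nodes with the same table name have equally many parents. The scheme is *plain* if all labels are the identity. A *parameterization* gives each name $\tau$ with $d$ parents a strictly positive distribution $T_\tau(\cdot\mid u)$ on $Q$ for every $u\in Q^d$, called *row $u$*. If $v$ has parents $u_1,\dots,u_d$ along links labeled $\gamma_1,\dots,\gamma_d$, its factor in (1) is
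$$T_{\tau(v)}\big(x_v\mid \gamma_1(x_{u_1}),\dots,\gamma_d(x_{u_d})\big).$$

**Definition:** A *query* consists of disjoint node sets $J,L$ and evidence $e\in Q^L$. Its *answer* is the distribution $P(X_J\mid e)$. A node $k\notin J\cup L$ is *irrelevant* if $X_J$ and $X_k$ are independent given $e$ in every parameterization. A table, or a row, is *irrelevant* if any two parameterizations that differ only there give the same answer.

These conditions are polynomial identities in the entries. They therefore persist for tables with zeros, wherever the conditional probabilities are defined.

**Definition [Pearl 1988]:** A *trail* is a simple path in the underlying undirected graph. An interior node is *head-to-head* if both of its links on the trail point into it. A trail is *active* if each head-to-head node is in $L$ or has a descendant in $L$, and all its other nodes are outside $L$. Two sets are *$d$-separated* by $L$ if no active trail joins them.

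Give each node $v$ a dummy parent $v'$, and let $M$ be the set of $v$ for which $v'$ is not $d$-separated from $J$. We use two known facts.

- *Soundness:* $d$-separation implies conditional independence in every distribution of the form (1) [Verma and Pearl 1988]. In particular, changing the table at a single node outside $M$ leaves the answer unchanged.
- The set $M$, and the set of nodes $d$-separated from $J$, can be computed in time $O(|V|+|E|)$ [Geiger, Verma and Pearl 1989].

The usual completeness proof picks one active trail and switches off the unneeded links. Sharing forbids this, so we must show that the effects of different trails do not cancel. We start with a standard reduction [Geiger and Pearl 1988; Meek 1995], whose proof we include.

A *comb* is an active trail together with a *tail* for each head-to-head node $c$. The tail is a directed path from $c$ that ends at its first node in $L$, and has length zero if $c\in L$. Tails must be pairwise disjoint and meet the trail only at their first nodes.

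**Lemma 1:** If an active trail joins $j$ and $k$, then so does a comb.

**Proof:** Take an active trail with the fewest head-to-head nodes, and choose a directed path to $L$ from each of them as its tail.

Suppose the tail of $c$ returns to the trail, first at $w$, say on the side of $k$. Replace the segment from $c$ to $w$ by this part of the tail. The new trail is active, and $c$ is no longer head-to-head. If $w$ is head-to-head on the new trail, then the old segment contained a head-to-head node other than $c$, possibly $w$ itself. Otherwise that segment would be a directed path from $w$ to $c$, closing a cycle. So in every case the number of head-to-head nodes drops, a contradiction.

Now suppose the tails of $c$ and $c'$ meet. Let $w$ be the first node of the former that lies on the latter. Rerouting through $c\to\cdots\to w\leftarrow\cdots\leftarrow c'$ again gives an active trail with fewer head-to-head nodes. □

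**Lemma 2:** Let the variables be binary, let an active trail join $j$ and $k$, and let $e\in\{0,1\}^L$. There are numbers $t_{d,i}\in(0,1)$ with the following property. If every node with $d$ parents, $i$ of them equal to 1, takes the value 1 with probability $t_{d,i}$, then $X_j$ and $X_k$ are dependent given $e$.

**Proof:** Let $F$ be the determinant of the $2\times2$ matrix $[P(x_j,x_k,e)]$. It suffices to show that $F$ is a nonzero polynomial in the $t_{d,i}$. For this purpose we may use entries outside $[0,1]$.

Give each link $f$ an indeterminate $\varepsilon_f$, and put
$$g_v=\prod_{f=(u\to v)}\big(1+\varepsilon_f(x_u+1)\big)-1,\qquad P(X_v=1\mid x_{pa(v)})=g_v-1 .$$
With $\beta(0)=2$ and $\beta(1)=-1$, the entry for the value $x$ is $\beta(x)\big(1-g_v(x+1)/2\big)$. The formal mean of $X_v+1$ given the parents is $g_v$.

Call $S\subseteq E$ *connecting* if the dag $(V,S)$ has an active trail from $j$ to $k$. Setting $\varepsilon_f=0$ outside $S$ deletes the links outside $S$. If $S$ is not connecting, this makes $F$ vanish, because soundness is a polynomial identity. Hence the support of every monomial of $F$ is connecting.

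Let $\ell$ be the least size of a connecting set. The part of $F$ of degree $\ell$ is then $\sum_S c_S\prod_{f\in S}\varepsilon_f$, summed over the connecting sets of size $\ell$. By Lemma 1 each such $S$ is a comb. We show that $c_S<0$.

In $(V,S)$, the nodes off the comb are isolated, and they multiply the determinant by a positive constant. Apart from them, $[P(x_j,x_k,e)]$ is a product along the trail of the following $2\times2$ matrices or their transposes.

- A trail node with no parent contributes $\mathrm{diag}(2,-1)$, of determinant $-2$.
- A trail node with one incoming link $f$ contributes its table, of determinant $\varepsilon_f$.
- Let $c$ be head-to-head, with incoming links $f,f'$ and a tail ending at $l\in L$. Let $\eta$ be the product of the indeterminates on the tail, and put $b_c=\eta(e_l+1)/2$. Summing out the unobserved nodes of the tail leaves $\beta(e_l)(1-b_cg_c)$. As a matrix indexed by the values of the two parents of $c$, this has determinant $-\beta(e_l)^2\,b_c(1+b_c)\,\varepsilon_f\varepsilon_{f'}$.

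A trail has exactly one more parentless node than it has head-to-head nodes. So on $(V,S)$,
$$F=-C\prod_{f\in S}\varepsilon_f\prod_c(1+b_c)\qquad\text{for a constant } C>0 .$$
Each $1+b_c$ has a positive constant term, so $c_S<0$.

Finally, set every $\varepsilon_f$ equal to $\varepsilon$. The coefficient of $\varepsilon^\ell$ in $F$ is negative, and the entries are $t_{d,i}=(1+\varepsilon)^{d-i}(1+2\varepsilon)^i-2$. Hence $F$ is a nonzero polynomial in the $t_{d,i}$. □

**Theorem 3:** Let $\Gamma$ be intransitive on $Q$. For every $\Gamma$-scheme and every query:

(a) a node is irrelevant iff it is $d$-separated from $J$ by $L$;

(b) a table is irrelevant iff no node of $M$ uses it.

**Proof:** The "if" parts follow from soundness. In (b), change the copies of the table one at a time.

For the converse of (a), let an active trail join $k$ to some $j\in J$. Choose a surjection $\chi:Q\to\{0,1\}$ that is constant on the orbits of $\Gamma$. Let each node draw $\chi(X_v)$ from the $\chi$-values of its parents as in Lemma 2, and then draw $X_v$ uniformly from that class. This respects all labels and all sharing. Given $e$, the $\chi$-values have the distribution of the binary network given $\chi(e)$. With the numbers that Lemma 2 provides for $\chi(e)$, the variables $X_j$ and $X_k$ are dependent.

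For the converse of (b), suppose $v\in M$ uses $\tau$. Add one root $\omega$ as an extra parent of every node that uses $\tau$. The active trail from $v'$ to $J$ becomes an active trail from $\omega$. By (a), in some parameterization $P(X_J\mid e,x_\omega)$ differs between two values of $x_\omega$. Substituting these values in the enlarged table gives two parameterizations of the original scheme. They differ only in $\tau$ and have different answers. □

**Proposition 4:** In a plain scheme in which no two nodes share a table, row $u$ at node $v$ is relevant iff $v\in M$ and $u$ agrees with $e$ on the observed parents of $v$.

**Proof:** The first condition is necessary by soundness, and a row that disagrees with $e$ is never read. If $v\in M$, its table is relevant, and changing one row at a time shows that some row is relevant. Permuting the values of an unobserved variable permutes the parameterizations and at most relabels the answer. Such permutations act transitively on the rows at $v$ that agree with $e$. □

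Theorem 3 and Proposition 4 cannot be combined. For example, let $j,c_0,c_1$ be binary roots, with $c_0$ observed at 0 and $c_1$ at 1. Add two children, with parent lists $(j,c_1)$ and $(c_0,j)$. Let both be observed at 1, and let them share the table $\theta_{xy}=P(1\mid x,y)$. The likelihood ratio for $X_j$ is
$$\frac{\theta_{11}}{\theta_{01}}\cdot\frac{\theta_{01}}{\theta_{00}} .$$
Either child alone would make $\theta_{01}$ relevant. With both present it is irrelevant.

## 3. THE MAIN RESULTS

We now show that cancellations of this kind can encode exact counting. The class GapP consists of differences of two #P functions. It contains the polynomial-time integer functions and is closed under products and exponentially long sums. The class $\mathrm{C_=P}$ consists of the zero sets of GapP functions [Fenner, Fortnow and Kurtz 1994]. Its standard complete problem asks whether a Boolean circuit is *balanced*, that is, accepts exactly half of its inputs [Wagner 1986]. All our reductions are polynomial-time many-one reductions.

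**Lemma 5:** Irrelevance of a node, of a table and of a row in a $\Gamma$-scheme are in $\mathrm{C_=P}$.

**Proof:** Eliminate one entry from each row by normalization. Irrelevance then says that the integer polynomials
$$P(x_J,x_k,e)P(e)-P(x_J,e)P(x_k,e)\qquad\text{or}\qquad P(x_J,e)P'(e)-P'(x_J,e)P(e)$$
vanish identically for all $x_J,x_k$. Here $P'$ uses new indeterminates for the table or row in question. The degrees are at most $h=2|V|$.

A nonzero polynomial of degree at most $h$ is nonzero at some point that has coordinates in $\{0,\dots,h\}$, at most $h$ of them nonzero. To see this, set to zero all indeterminates outside one of its monomials, and evaluate on a grid. Such points have descriptions of polynomial length, even when the tables are large. The sum of the squares of our polynomials, over all these points and all $x_J,x_k$, is a GapP function. It is zero exactly in the case of irrelevance. □

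**Definition:** A *system* consists of a set $Y$ of variables partitioned into pairs $\{y,\bar y\}$, a nonempty list of triples of distinct variables, and a distinguished variable $y^*$. A *solution* is a 0/1 assignment with exactly one 1 in each pair and in each triple. Let $N_s$ count the solutions with $y^*=s$. The system is *balanced* if $N_0=N_1$.

**Lemma 6:** A Boolean circuit can be converted in polynomial time into a system of linear size that is balanced iff the circuit is.

**Proof:** Use AND and NOT gates, with at least one AND. Give each input and each AND gate a pair. A NOT gate exchanges the members of a pair. For $z=x\wedge y$, add new pairs for $u,v,w$ and the triples $(z,u,\bar x)$, $(z,v,\bar y)$, $(v,w,x)$.

If $x=0$, these force $z=u=0$, $v=y$ and $w=1-y$. If $x=1$, they force $v=w=0$, $z=y$ and $u=1-y$. So solutions correspond bijectively to inputs. Let $y^*$ be the output. □

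We first treat an auxiliary task: deciding whether two nodes must have the same posterior. The construction arranges that every non-solution contributes equally to both nodes, whatever the tables are. It uses the parity gadget of Cai, Fürer and Immerman [1992].

All roots use one table $R$. To *join* a root $u$ to a root $v$ is to add a new leaf with parents $(u,v)$ and table $T$, observed at 0. This leaf contributes the factor $W(x_u,x_v)$, where $W(x,y)=T(0\mid x,y)$.

### Construction 1

**Input:** A system.

**Output:** A plain scheme with tables $R$ and $T$, evidence $e$, and two unobserved roots $o^0,o^1$.

(i) Create a root for each $y\in Y$. For each $x\in Q$, create a root $c_x$ observed at $x$.

(ii) Form the following *tests* $(A_i^0,A_i^1)$, $i=1,\dots,m$. Each is a pair of lists of roots.

- For each pair: $((y,\bar y),(c_x,c_{x'}))$ for all $x\le x'$ with $(x,x')\ne(0,1)$.
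- For each triple $A$: $(A,(c_0,c_0,c_0))$, $(A,(c_0,c_1,c_1))$ and $(A,(c_1,c_1,c_1))$.
- The *sign test* $((y^*),(\bar y^*))$.

(iii) For each $i$ and each $s\in\{0,1\}$, create a root $a_i^s$ and join it to every member of $A_i^s$, with repetitions.

(iv) Put $b_1^s=a_1^s$. For $i=2,\dots,m$, create roots $b_i^0,b_i^1$ and four roots $h_i^{st}$, where $s,t\in\{0,1\}$. Join $h_i^{st}$ to $b_{i-1}^s$, to $a_i^t$ and to $b_i^{s\oplus t}$.

(v) Put $o^s=b_m^s$.

Write $\lambda_s(z)=P(e\mid X_{o^s}=z)$.

**Lemma 7:** If the system is balanced, then $\lambda_0=\lambda_1$ in every parameterization. Otherwise $\lambda_0\ne\lambda_1$ in some parameterization.

**Proof:** Let $G(z,z')=P(X_{o^0}=z,X_{o^1}=z',e)$. Then
$$G=\prod_{x\in Q}R(x)\sum_{\sigma:Y\to Q}\ \prod_{y\in Y}R(\sigma(y))\;Z_\sigma .$$
Here $Z_\sigma(z,z')$ is the product of all $W$-factors and of the $R$-factors of the roots $a,b,h$, summed over the values of those roots with $(o^0,o^1)$ held at $(z,z')$. It depends on $\sigma$ only through the multisets of values of the lists $A_i^s$.

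*Exchanging the two multisets of any one test transposes $Z_\sigma$.* For test $i$, relabel the roots as follows:

- exchange $a_i^0$ and $a_i^1$;
- exchange $b_l^0$ and $b_l^1$ for all $l\ge\max(i,2)$;
- exchange $h_i^{s0}$ and $h_i^{s1}$, if $i\ge2$;
- exchange $h_l^{0t}$ and $h_l^{1t}$ for all $l>i$.

This preserves the joins of step (iv) and exchanges $o^0$ with $o^1$, which proves the claim.

If $\sigma$ is not a solution, some test has two equal multisets, so $Z_\sigma$ is symmetric. All solutions produce the same multisets in every test but the sign test. Hence there is one matrix $Z$ such that $Z_\sigma=Z$ for solutions with $y^*=1$, and $Z_\sigma=Z^{\top}$ for solutions with $y^*=0$. Every solution has $|Y|/2$ ones and $|Y|/2$ zeros. Therefore
$$G-G^{\top}=(N_1-N_0)\,\big(R(0)R(1)\big)^{|Y|/2}\prod_{x\in Q}R(x)\;\big(Z-Z^{\top}\big). \qquad (2)$$
Row $z$ of the left side sums to $R(z)(\lambda_0(z)-\lambda_1(z))$. This proves the first assertion.

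Now let $N_0\neq N_1$. We need a parameterization in which row 1 of $Z-Z^{\top}$ has a nonzero sum. By continuity it is enough to find one on the boundary. Take
$$R(0)=R(1)=\tfrac12,\qquad W(0,x)=1,\qquad W(1,x)=w_x\in[0,1].$$
The roots $a,b,h$ are now binary.

Fix the multisets that define $Z$. Let $w(A)$ be the product of $w_x$ over the values $x$ of a list $A$, and put $\delta_i=w(A_i^0)-w(A_i^1)$. The two multisets of each test differ, so $\delta_i$ is a nonzero polynomial in the $w_x$.

Consider the sum defining $Z$, restricted to the roots with index at most $i$ and their joins. Let $\Delta_i$ be its value at $(b_i^0,b_i^1)=(1,0)$ minus its value at $(0,1)$. The required row sum is $\Delta_m$, and $\Delta_1=\delta_1/4$.

Summing out a root $h$ that is joined to $r$ ones and $3-r$ zeros gives $\phi_r=(1+w_0^{3-r}w_1^r)/2$. Take the product of the four such factors at stage $i$. Subtract its value at $(b_i^0,b_i^1)=(0,1)$ from its value at $(1,0)$. This difference changes sign when either input pair is exchanged. As the inputs are binary, it equals
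$$\kappa\,(b_{i-1}^0-b_{i-1}^1)(a_i^0-a_i^1),$$
where roots stand for their values. Setting both input pairs to $(1,0)$ gives $\kappa=\phi_3\phi_1^3-\phi_0\phi_2^3$.

The four roots $a_i^s,b_i^s$ contribute the prior factor $1/16$. Thus $\Delta_i=\kappa\,\delta_i\Delta_{i-1}/16$, and
$$\Delta_m=\tfrac14\,(\kappa/16)^{m-1}\prod_{i=1}^m\delta_i .$$
At $w_0=0$, $w_1=1$ we have $\kappa=1/8-1/16\ne0$. So $\Delta_m$ is a product of nonzero polynomials, and it is nonzero somewhere in $[0,1]^q$. □

An *$s$-module* is a fresh copy of this scheme, with its evidence, in which $o^s$ receives parents from outside the copy and uses a third table $U$ in place of $R$. All modules share $R$, $T$ and $U$. If the outside parents select a row of $U$ equal to $\mu$, summing out the module leaves the factor $\mu\cdot\lambda_s=\sum_z\mu(z)\lambda_s(z)$. Put
$$\rho(\mu)=\frac{\mu\cdot\lambda_1}{\mu\cdot\lambda_0}.$$
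Always $\rho(R)=1$, since numerator and denominator both equal $P(e)$. Positive distributions span $\mathbb R^q$, so Lemma 7 gives:

(∗) If the system is balanced, then $\rho$ is identically 1. Otherwise $\rho(\mu)\ne1$ for some strictly positive $R$, $T$ and $\mu$.

**Theorem 8:** For every $q\ge2$, irrelevance of a row in a plain scheme is $\mathrm{C_=P}$-complete. This holds even with three tables, at most $q$ parents per node, and $|J|=1$.

**Proof:** Membership is Lemma 5. Given a system, create a root $j$ and new roots $c_0,\dots,c_{q-1}$, all using $R$, with $c_x$ observed at $x$. For each $i\in Q$, attach a module whose parent list is $(c_0,\dots,c_{q-1})$ with $c_i$ replaced by $j$. Module 0 is a 1-module, and the others are 0-modules. Take $J=\{j\}$, and ask about the row $\mu=U(\cdot\mid0,1,\dots,q-1)$.

When $X_j=x$, module $x$ reads this row and no other module does. So the answer is proportional to
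$$\big(B_0\,\rho(\mu),\,B_1,\,\dots,\,B_{q-1}\big),$$
where the $B_x$ are positive and do not involve $\mu$. The row is therefore irrelevant iff $\rho$ is constant in $\mu$ for all $R$ and $T$. By (∗) and $\rho(R)=1$, this happens iff the system is balanced. □

For binary variables the whole network has nine unknown numbers, and the question is whether one of them must be elicited. The next theorem completes the dichotomy begun in Theorem 3.

**Theorem 9:** If $\Gamma$ is transitive on $Q$, then irrelevance of a node and irrelevance of a table in a $\Gamma$-scheme are both $\mathrm{C_=P}$-complete. This holds even with three tables, at most two parents per node, $|J|=1$, and only $|\Gamma|-1$ links whose label is not the identity.

**Proof:** Membership is again Lemma 5. Create roots $j,k$ using $R$, and take $J=\{j\}$. For each $\gamma\in\Gamma$, attach a module with parents $(j,k)$, and label its link from $j$ by $\gamma$. Use a 1-module for the identity and 0-modules otherwise. Then
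$$P(X_j=x,X_k=y,e)=R(x)R(y)\,\rho\big(U(\cdot\mid x,y)\big)\prod_{\gamma\in\Gamma}\big(U(\cdot\mid\gamma(x),y)\cdot\lambda_0\big).$$
By transitivity, $\gamma(x)$ takes each value $|\Gamma|/q$ times. So the last product does not depend on $x$.

If the system is balanced, then $P(X_j=x\mid e,x_k)=R(x)$ always. Both $k$ and $U$ are irrelevant.

Otherwise take $R,T,\mu$ from (∗). If every row of $U$ equals $R$, the answer is $R$. Now change row $(0,0)$ to $\mu$. The posterior odds of $X_j=0$ against $X_j=1$ are $\rho(\mu)R(0)/R(1)$ when $X_k=0$, and $R(0)/R(1)$ when $X_k\neq0$. So $k$ is relevant. With $X_k$ unobserved, the odds lie strictly between these two values. So the answer has changed, and $U$ is relevant. □

Theorems 8 and 9 use specified evidence values. Our last construction uses no evidence. Here $q=2$, all roots use $R$, and all other nodes use one two-parent table $T$ that is required to be *symmetric*: $T(\cdot\mid0,1)=T(\cdot\mid1,0)$. Each occurrence of $\langle u,v\rangle$ denotes a new node with parents $u,v$. We write $\neg j$ for a link from $j$ that exchanges 0 and 1.

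### Construction 2

**Input:** A system.

**Output:** A binary scheme with one negated link, and two nodes $j,k$.

(i) Create roots for $Y$, reference roots $n_1,\dots,n_4,p_1,p_2,p_3$, and a root $j$.

(ii) List the following pairs of nodes $(a_i^0,a_i^1)$, $i=1,\dots,m$, in this order.

- For each triple $(x,y,z)$, and each choice of $r_l\in\{n_l,p_l\}$ for $l=1,2,3$ in which the number of $p$'s is not one: the pair $\big(\langle\langle x,y\rangle,\langle z,n_4\rangle\rangle,\ \langle\langle r_1,r_2\rangle,\langle r_3,n_4\rangle\rangle\big)$.
- Each $(y,\bar y)$ twice, and each $(n_l,p_{l'})$ twice.
- $(y^*,\bar y^*)$ once more.

(iii) Put $b_1^s=a_1^s$, and for $i\ge2$ put $b_i^s=\langle\langle b_{i-1}^0,a_i^s\rangle,\langle b_{i-1}^1,a_i^{1-s}\rangle\rangle$.

(iv) Put $k=\langle\langle b_m^0,j\rangle,\langle b_m^1,\neg j\rangle\rangle$.

**Theorem 10:** Consider binary schemes with one root table, one symmetric two-parent table and one negated link. It is $\mathrm{C_=P}$-complete to decide whether two given variables are marginally independent for all choices of the two tables.

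**Proof:** Lemma 5 applies after identifying the two equal rows. For hardness, condition on the four inputs of stage $i$ in step (iii). Since $T$ is symmetric, the mean of $b_i^0-b_i^1$ changes sign when either input pair is exchanged. It therefore equals $\kappa\,(b_{i-1}^0-b_{i-1}^1)(a_i^0-a_i^1)$ for a polynomial $\kappa$ in the entries of $T$. For $T(1\mid x,y)=(1+xy)/2$ we get $\kappa=3/4-5/8\ne0$.

Let $\sigma$ assign values to the roots other than $j$, and let $\delta_i(\sigma)$ be the mean of $a_i^0-a_i^1$ given $\sigma$. The two input pairs of each stage are independent given $\sigma$. Step (iv) acts as one more stage, with input pair $(1,0)$. Hence
$$P(X_k=1\mid X_j=1)-P(X_k=1\mid X_j=0)=\kappa^m\sum_\sigma P(\sigma)\prod_{i=1}^m\delta_i(\sigma). \qquad (3)$$

A term vanishes unless all the $n$'s have one value $\nu$, all the $p$'s have the value $1-\nu$, and each pair and each triple of the system has exactly one member equal to $1-\nu$. So on $Y$, the assignment $\sigma$ is a solution if $\nu=0$ and the complement of a solution if $\nu=1$.

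For these terms, the pairs listed twice contribute 1. By symmetry of $T$, the pairs built from triples contribute a polynomial $C_\nu$ in $T$ that does not depend on the solution. The last pair contributes a sign. With $\theta=R(1)$, the right side of (3) is
$$\kappa^m\,(N_1-N_0)\,\big(\theta(1-\theta)\big)^{|Y|/2+3}\,\big((1-\theta)C_0-\theta C_1\big).$$
For $T(1\mid x,y)=(x+y)/2$, each factor of $C_0$ equals $(1-r)/4$ for some $r\in\{0,2,3\}$. So $C_0$ is a nonzero polynomial, and it does not involve $\theta$. Hence (3) vanishes identically iff $N_0=N_1$. □

Without the negated link, $d$-separation decides this problem exactly, because the tables in Lemma 2 are symmetric.

**Corollary 11:** None of the problems in Theorems 8–10 belongs to the polynomial hierarchy, unless the hierarchy collapses. Under the Exponential Time Hypothesis, none has a deterministic algorithm running in time $2^{o(|E|)}$.

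**Proof:** The hierarchy is contained in $\mathrm{P^{\#P}}$ [Toda 1991]. Also $\mathrm{P^{\#P}}\subseteq\mathrm{NP^{C_=P}}$, since the counts can be guessed and then verified. This gives the first assertion.

The hypothesis excludes deciding 3-SAT in time $2^{o(n)}$, where $n$ is the number of variables plus clauses [Impagliazzo, Paturi and Zane 2001]. A formula $\psi$ is unsatisfiable iff $z\vee\psi$ is balanced, where $z$ is a new input. For fixed $q$, our constructions turn this circuit into a scheme with $O(n)$ nodes and links. □

The schemes in these theorems have a bounded number of unknown entries. Evaluating the polynomials of Lemma 5 by brute force therefore decides them in time $2^{O(|V|)}$. Under the hypothesis, no exact structural test improves on this numerical calculation by more than the constant in the exponent.

A five-node example shows the mechanism of Theorem 10. Let $k=\langle\langle r,j\rangle,\langle r,\neg j\rangle\rangle$, where $r$ and $j$ are roots. Two directed paths lead from $j$ to $k$. Yet changing $X_j$ merely exchanges the roles of the two parents of $k$, so $X_j$ and $X_k$ are independent for every symmetric $T$. Construction 2 replaces the two occurrences of $r$ by two nodes that are interchangeable for all tables exactly when a circuit is balanced.

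The problem of finding the tables that a query needs is due to Shachter [1988]. The linear-time solutions of Geiger, Verma and Pearl [1989] and Shachter [1998] treat tables as unrelated, and our bounds do not conflict with their maximality. Coupé and van der Gaag [1998] use the graph to exclude individual parameters from sensitivity analysis. Renooij [2011] computes sensitivity to the repeated parameters of hidden Markov models. We know of no earlier lower bound for the structural question about a shared parameter.

Meek [1995] showed that almost all unrelated tables exhibit every dependence that $d$-separation allows. Lemma 2 uses his idea of proving that a polynomial is nonzero, but his theorem does not cover shared tables, which form a set of measure zero. The extension to exponential families by Boeken, Forré and Mooij [2024] assumes that one faithful parameter exists. The closest work on sharing is by Boege, Kubjas, Misra and Solus [2024], for Gaussian networks. They show that faithful distributions exist when only variances or only coefficients are tied, and need not exist when both are.

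Other kinds of added knowledge are known to make independence hard. Implication is coNP-hard for context-specific independence [Koller and Friedman 2009; Corander et al. 2019], where the input prescribes contexts in which a parent is ignored. It is undecidable for a pair of dags with unbounded domains [Li 2024]. In Theorems 8 and 9, by contrast, there is one dag, the domain is fixed, and nothing is prescribed inside any table. We leave open the versions of these two theorems in which irrelevance is required for all evidence values at once.
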